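**Research article**

Claude

*Autonomous unpublished manuscript*

# A short proof of global convergence for a truncated hyperbolic smoothing Newton method

**Abstract:** This paper gives a short proof of the global convergence theorem of Zhao and Tang for finite minimax problems. For twice continuously differentiable components, a bounded initial level set, and their parameter condition, every inner loop is finite and a subsequence of the outer iterates converges to a Clarke stationary point. The proof counts steps, using the divergence of the sum of the smoothing parameters. We also show that the parameter condition is incompatible with gradient tolerances tending to zero, so the theorem as stated is vacuous. Our proof does not rely on this. For nonincreasing smoothing parameters, the same estimates give the conclusion without the parameter condition, provided that one test is added before the auxiliary variable is reset.

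**Keywords:** finite minimax problems; hyperbolic smoothing; truncated Newton method; global convergence

**Mathematics Subject Classification:** 90C47, 90C30, 65K05

## 1. Introduction

Let $f_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, be continuously differentiable. Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x):=\max_{i\in I}f_i(x).\tag{1.1}$$

Smoothing methods replace $f$ by differentiable approximations whose parameter $\tau$ is driven to zero. For exponential smoothing, Polak et al. [1] developed an adaptive parameter rule, and Xiao and Yu [2] reduced the cost of Newton steps by discarding components far below the maximum. Bagirov et al. [3] studied hyperbolic smoothing, which involves an auxiliary variable $t$. Zhao and Tang [4] combined it with truncation. Their method resets $t$ to $f(x)$ after each step and leaves an inner loop when either the gradient or the change in function value is small.

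The global convergence theorem [4, Theorem 1] is proved there by treating these two exits separately. The proof then identifies a limit of gradients as a subgradient of a nonsmooth penalty function, and transfers stationarity to $f$ by a three-case argument. The line search analysis is referred to [2].

Zhao [5, 6] later proved stationarity for other hyperbolic smoothing methods by taking limits of the gradient weights. Those methods have no truncation, no reset, and no function-value exit, so their theorems do not cover [4]. Our Proposition 1 adapts the argument of [6, Theorem 8.2]. We also borrow the use of $\sum_k\tau_k=\infty$ from the smoothing literature [1, 7]. The schedule in [4] has this property, although the analysis there does not use it.

This paper makes two contributions.

- We prove [4, Theorem 1] by counting steps. Under its hypotheses, each step of the $k$th inner loop lowers $f$ by a fixed multiple of $\tau_k$. Hence infinitely many inner loops take no step, and these must pass the gradient test. The function-value exit needs no analysis, and the penalty function is never introduced.
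- We show that the parameter condition of that theorem can neither be satisfied nor simply deleted. For nonincreasing $\tau_k$, we replace it by a computable test on the reset of $t$.

Sections 2 and 3 collect elementary facts about the smoothing. Section 4 states the method and proves the theorem. Section 5, which that proof does not depend on, examines the parameter condition. Section 6 gives the conclusions.

## 2. Preliminaries

All norms and condition numbers are Euclidean. The identity matrix is $\mathbf E$, and $\sigma_{\min}$, $\sigma_{\max}$ denote the extreme eigenvalues of a symmetric matrix. Put $\gamma(x)=\max_{i\in I}\|\nabla f_i(x)\|$. The only result we quote is the formula for the Clarke subdifferential of a finite maximum of $C^1$ functions [8, Proposition 2.3.12]:

$$\partial f(x)=\operatorname{co}\{\nabla f_i(x)\mid f_i(x)=f(x)\}.$$

A point $x$ is *stationary* if $0\in\partial f(x)$.

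For $\tau>0$, let $\varphi_\tau(u)=\frac12\big(u+\sqrt{u^2+\tau^2}\big)$. Differentiation and the bounds $|u|\le\sqrt{u^2+\tau^2}\le|u|+\tau$ give

$$0\le\varphi_\tau(u)-\max\{0,u\}\le\frac\tau2,\qquad 0<\varphi_\tau'<1,\qquad 0<\varphi_\tau''\le\varphi_\tau''(0)=\frac1{2\tau},\tag{2.1}$$

$$\varphi_\tau'(-u)=1-\varphi_\tau'(u)\le\frac{\tau}{2(u+\tau)}\qquad(u\ge0).\tag{2.2}$$

## 3. Truncated hyperbolic smoothing

For $z=(x,t)$, the smoothing function of [3] is

$$\Phi_\tau(z)=t+\sum_{i\in I}\varphi_\tau(f_i(x)-t).$$

By (2.1), for all $x$ and $t$,

$$f(x)\le\Phi_\tau(x,t),\qquad \Phi_\tau(x,f(x))\le f(x)+\frac{m\tau}2.\tag{3.1}$$

Given $\mu\in(0,+\infty]$, let $\bar\Phi_\tau$ be the same expression with the sum restricted to

$$\bar I=\{i\in I\mid f_i(x)\ge\min\{t,f(x)\}-\mu\}.$$

Derivatives of $\bar\Phi_\tau$ are taken with $\bar I$ held fixed. With $w_i=\varphi_\tau'(f_i(x)-t)$ for $i\in\bar I$ and $w_i=0$ otherwise,

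$$\nabla\bar\Phi_\tau(z)=\Big(\sum_{i\in I}w_i\nabla f_i(x),\ 1-\sum_{i\in I}w_i\Big).\tag{3.2}$$

At most $m-1$ indices are discarded, and each has $f_i(x)-t<-\mu$. Thus (2.2) gives

$$\|\nabla\Phi_\tau(z)-\nabla\bar\Phi_\tau(z)\|\le\frac{(m-1)(\gamma(x)+1)\tau}{2(\mu+\tau)}.\tag{3.3}$$

**Proposition 1.** *If $x_k\to x^*$, $\tau_k\to0$, and $\nabla\bar\Phi_{\tau_k}(x_k,t_k)\to0$, with arbitrary $t_k$ and truncation parameters, then $0\in\partial f(x^*)$.*

*Proof.* Pass to a subsequence along which each weight $w_i$ converges to some $\rho_i\in[0,1]$. By (3.2),

$$\sum_{i\in I}\rho_i=1,\qquad\sum_{i\in I}\rho_i\nabla f_i(x^*)=0.$$

Let $\rho_i>0$. Then $\liminf_k(f_i(x_k)-t_k)\ge0$ by (2.2). If $f_j(x^*)>f_i(x^*)$ for some $j$, then $\liminf_k(f_j(x_k)-t_k)>0$. So $j\in\bar I$ for large $k$, and (2.2) gives $\rho_j=1$, contradicting $\rho_i+\rho_j\le1$. Hence $f_i(x^*)=f(x^*)$ whenever $\rho_i>0$. $\square$

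## 4. The method and its global convergence

Fix $x_0\in\mathbb R^n$, $\alpha\in(0,\frac12)$, $\beta,\kappa_1\in(0,1)$, and $\delta,\eta>0$ with

$$a:=(1-\alpha)\kappa_1^2-\eta>0.$$

Let $\tau_k,\sigma_k,r_k$ be positive numbers such that

$$\tau_k\to0,\qquad\sum_k\tau_k=\infty,\qquad\sigma_k\to0.\tag{4.1}$$

Put $c=\Phi_{\tau_0}(x_0,f(x_0))$ and $\mathcal L=\{x\mid f(x)\le c\}$. By (3.1), $x_0\in\mathcal L$.

**Assumption 1.** The set $\mathcal L$ is bounded, and hence compact.

**Assumption 2.** All the $f_i$ are of class $C^2$.

Take $\gamma\ge\max_{x\in\mathcal L}\gamma(x)$ and truncation parameters $\mu_k$ satisfying

$$\frac{(m-1)(\gamma+1)\tau_k}{2(\mu_k+\tau_k)}\le\eta\sigma_k.\tag{4.2}$$

**Algorithm 1** (Zhao and Tang [4]).

**Step 1.** Set $k=\ell=0$ and $z_0^0=(x_0,f(x_0))$.

**Step 2.** Write $z=z_k^\ell=(x_k^\ell,t_k^\ell)$ and $g=g_k^\ell=\nabla\bar\Phi_{\tau_k}(z)$. If $\|g\|\le\sigma_k$, go to Step 6.

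**Step 3.** Let $\mathbf H=\nabla^2\bar\Phi_{\tau_k}(z)$ and $\mathbf B=\mathbf H+\max\{0,\delta-\sigma_{\min}(\mathbf H)\}\mathbf E$. Take $\mathbf M=\mathbf B$ if $\operatorname{cond}(\mathbf B)\le\kappa_1^{-2}$, and $\mathbf M=\mathbf E$ otherwise. Set $h=-\mathbf M^{-1}g$.

**Step 4.** Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with

$$\Phi_{\tau_k}(z+\lambda h)\le\Phi_{\tau_k}(z)-\Delta,\qquad\text{where }\Delta:=-\alpha\lambda\langle g,h\rangle.\tag{4.3}$$

**Step 5.** Write $z+\lambda h=(x^+,t^+)$ and reset $t^+:=f(x^+)$. Set $z_k^{\ell+1}=z^+:=(x^+,t^+)$ and increase $\ell$ by one. If $|\Phi_{\tau_k}(z^+)-\Phi_{\tau_k}(z)|>r_k$, go to Step 2.

**Step 6.** Set $\ell_k=\ell$ and $z_{k+1}^0=z_k^{\ell_k}$. Increase $k$ by one, set $\ell=0$, and go to Step 2.

**Remark 1.** This formulation covers the choices made in [4].

- There $\tau_k=1/p_k$ and $\sigma_k=\sigma(p_k)$, where $\sigma(p)\to0$ as $p\to\infty$. Steps 8 and 9 of [4] give $p_k=s(k+1)$ for all large $k$, with $s$ fixed. So (4.1) holds.
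- The first entry of the rule [4, (4.3)] is (4.2), and the test on the Cholesky factor of $\mathbf B$ is the test in Step 3.
- At $t=f(x)$, our $\bar I$ is the set used in the proof of [4, Proposition 9]. The printed formula [4, (4.1)] has a reversed sign and retains every index, which is the case $\mu_k=+\infty$.
- As [4, Lemmas 1 and 2] presuppose, $\bar I$ is formed at the current iterate, and each inner loop starts where the preceding one ended.

The following lemma is the usual Armijo estimate, with an inexact gradient. It does not require $t=f(x)$.

**Lemma 1.** *Under Assumptions 1 and 2, suppose that Step 3 is applied at $z=(x,t)$ with $x\in\mathcal L$ and $\|g\|>\sigma_k$. Let $L\ge1$ bound $\|\mathbf H\|$, and also $\|\nabla^2\Phi_{\tau_k}\|$ on the segment $[z,z+h]$. Then the line search terminates, and*

$$\Delta\ge\alpha\|g\|^2\min\Big\{\frac1{2L+\delta},\frac{2a\beta}L\Big\}.$$

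*Proof.* Put $D=-\langle g,h\rangle=\langle g,\mathbf M^{-1}g\rangle=\langle h,\mathbf Mh\rangle$. Then $D\ge\|g\|^2/\sigma_{\max}(\mathbf M)$ and $D\ge\sigma_{\min}(\mathbf M)\|h\|^2$. Since $\sigma_{\max}(\mathbf M)\le2L+\delta$ and $\operatorname{cond}(\mathbf M)\le\kappa_1^{-2}$, the first inequality and the product of the two give

$$D\ge\frac{\|g\|^2}{2L+\delta},\qquad D\ge\kappa_1\|g\|\,\|h\|.$$

By (3.3) and (4.2), $\|\nabla\Phi_{\tau_k}(z)-g\|\le\eta\|g\|$. For $0<\lambda\le1$, Taylor's formula and $\kappa_1<1$ therefore yield

$$\begin{aligned}\Phi_{\tau_k}(z+\lambda h)-\Phi_{\tau_k}(z)&\le-\lambda D+\lambda\eta\|g\|\,\|h\|+\frac L2\lambda^2\|h\|^2\\&\le-\lambda D\Big(1-\frac\eta{\kappa_1^2}-\frac{L\lambda D}{2\kappa_1^2\|g\|^2}\Big).\end{aligned}$$

Thus (4.3) holds whenever $\lambda D\le2a\|g\|^2/L$, and the search terminates. Either the accepted $\lambda$ is $1$, or $\lambda/\beta$ was rejected and $\lambda D>2a\beta\|g\|^2/L$. Both cases give the bound on $\Delta=\alpha\lambda D$. $\square$

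Let $L_k\ge1$ bound $\|\nabla^2\bar\Phi_{\tau_k}\|$ at the iterates $z_k^\ell$ with $x_k^\ell\in\mathcal L$, and $\|\nabla^2\Phi_{\tau_k}\|$ on their search segments. In [4], $L_k$ is a single smoothness constant $L$. That constant is automatically at least $1$, because $\partial_t^2\Phi_\tau(x,f(x))\ge\varphi_\tau''(0)\ge1$ for $\tau\le\frac12$. Put

$$\kappa_2=\min\{\delta,1\},\qquad\lambda_k^*=\min\{2a\kappa_2/L_k,\,1\}.$$

**Theorem 1** ([4, Theorem 1]). *Let Assumptions 1 and 2 hold, and suppose that*

$$\sigma_k^2>\frac{m\tau_k(L_k+\delta)}{\alpha\beta\lambda_k^*}\qquad\text{for every }k.\tag{4.4}$$

*Then every inner loop of Algorithm 1 is finite, and a subsequence of $(x_k^{\ell_k},f(x_k^{\ell_k}))$ converges to a point $(x^*,f(x^*))$ with $0\in\partial f(x^*)$.*

*Proof.* Consider a step from $z=(x,f(x))$ with $x\in\mathcal L$. Since $\|g\|>\sigma_k$, Lemma 1 and (4.4) give

$$\Delta\ge\frac{m\tau_k(L_k+\delta)}{\beta\lambda_k^*}\min\Big\{\frac1{2L_k+\delta},\frac{2a\beta}{L_k}\Big\}\ge m\tau_k\min\Big\{\frac1{2\beta},1\Big\}\ge\frac{m\tau_k}{1+\beta}.\tag{4.5}$$

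Here we used $\lambda_k^*\le1$ for the first entry of the minimum and $\lambda_k^*\le2a\delta/L_k$ for the second. With $b=\frac m{1+\beta}-\frac m2>0$, (3.1) and (4.3) imply

$$f(x^+)\le\Phi_{\tau_k}(z+\lambda h)\le f(x)+\frac{m\tau_k}2-\Delta\le f(x)-b\tau_k.$$

By induction, every $x_k^\ell$ lies in the compact set $\mathcal L$. Summing over all steps shows that every $\ell_k$ is finite and

$$b\sum_k\ell_k\tau_k\le f(x_0)-\min_{\mathcal L}f<\infty.$$

Because $\sum_k\tau_k=\infty$, we have $\ell_k=0$ for infinitely many $k$. For these $k$, Step 2 gives $\|g_k^{\ell_k}\|\le\sigma_k\to0$. Choose among them a subsequence along which $x_k^{\ell_k}$ converges, and apply Proposition 1 and the continuity of $f$. $\square$

**Remark 2.** The proof needs neither $r_k\to0$ nor a Hessian bound uniform in $k$. Both are used in [4] to handle the function-value exit.

## 5. Analysis of the parameter condition

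Theorem 1 inherits a defect from its original statement.

**Proposition 2.** *Under Assumptions 1 and 2, condition (4.4) forces $\sigma_k^2>m$ for every $k$. It is therefore incompatible with $\sigma_k\to0$.*

*Proof.* At $z_k^0$ we have $t=f(x)$, and an index attaining the maximum belongs to $\bar I$. Hence

$$L_k\ge\partial_t^2\bar\Phi_{\tau_k}(z_k^0)\ge\varphi_{\tau_k}''(0)=\frac1{2\tau_k}.$$

Since $\alpha\beta\lambda_k^*<\frac12$, the right-hand side of (4.4) exceeds $m$. $\square$

So Theorem 1 is also true vacuously. The next example shows that deleting (4.4) would make it false.

**Example 1.** Let $m=n=1$, $\tau_0=\frac12$, $\delta<1$, and $\sigma_0<\frac12$. Choose a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[-\frac14,\infty)$. For $\varepsilon>0$, take

$$f(x)=x^2+\varepsilon^2\chi(x/\varepsilon),\qquad x_0=\varepsilon,\qquad r_0<\varepsilon^2.$$

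Assumptions 1 and 2 hold, and $0$ is the only stationary point. At $z=(x,f(x))$ with $x=\pm\varepsilon$,

$$g=\begin{pmatrix}x\\ \frac12\end{pmatrix},\qquad\mathbf H=\begin{pmatrix}1+4x^2&-2x\\-2x&1\end{pmatrix},\qquad-\mathbf H^{-1}g=\begin{pmatrix}-2x\\-\frac12-4x^2\end{pmatrix}.$$

As $\varepsilon\to0$, we have $\mathbf H\to\mathbf E$, so Step 3 selects $\mathbf M=\mathbf H$ for small $\varepsilon$. Moreover,

$$\Phi_{\tau_0}(z+h)-\Phi_{\tau_0}(z)\to\frac{\sqrt2-2}4<-\frac18,\qquad\alpha\langle g,h\rangle\to-\frac\alpha4>-\frac18.$$

For small $\varepsilon$, the unit step is thus accepted, and $x^+=-x$. After each reset, $\Phi_{\tau_0}$ has changed by $\varepsilon^2>r_0$ in absolute value, and $\|g\|\ge\frac12>\sigma_0$. The first inner loop alternates between $\varepsilon$ and $-\varepsilon$ forever.

**Remark 3.** The local rate asserted in [4, Theorem 2] is a separate statement, which we do not claim. For $f(x)=x^2$, the calculation above gives $x^+=-x$ for all small $x$, although the Hessian at $(0,0)$ is $\mathbf E$. Its hypotheses therefore do not yield a one-step bound $|x^+|\le C|x|^2$ near the minimizer.

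In the proof of Theorem 1, condition (4.4) served only to obtain (4.5), and the algorithm can check that inequality itself.

**Algorithm 2.** Proceed as in Algorithm 1, but in Step 5 perform the reset $t^+:=f(x^+)$ only if $\Delta\ge m\tau_k/(1+\beta)$.

The two algorithms coincide as long as the bound (4.5) on $\Delta$ holds. The next proof uses two observations found also in [5]: the Hessian is $O(1/\tau)$, and $\Phi_\tau$ is monotone in $\tau$.

**Theorem 2.** *Let Assumptions 1 and 2 and conditions (4.1) and (4.2) hold, and let $\{\tau_k\}$ be nonincreasing. Then every inner loop of Algorithm 2 is finite, and a subsequence of $(x_k^{\ell_k},f(x_k^{\ell_k}))$ converges to a point $(x^*,f(x^*))$ with $0\in\partial f(x^*)$.*

*Proof.* For $x\in\mathcal L$, (3.2) gives $\|h\|\le\|g\|/\kappa_2\le(1+m(\gamma+1))/\kappa_2$. The $x$-components of all search segments from such points thus lie in one compact set. The Hessians of $\Phi_\tau$ and $\bar\Phi_\tau$ are sums of at most $m$ terms

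$$\varphi_\tau'(f_i-t)\begin{pmatrix}\nabla^2f_i&0\\0&0\end{pmatrix}+\varphi_\tau''(f_i-t)\begin{pmatrix}\nabla f_i\\-1\end{pmatrix}\begin{pmatrix}\nabla f_i\\-1\end{pmatrix}^{T}.$$

By (2.1) and $\tau_k\le\tau_0$, Lemma 1 applies with $L=C/\tau_k$ and gives $\Delta\ge C'\tau_k\|g\|^2$. The constants $C,C'>0$ are independent of $k$ and $t$.

A step without a reset lowers $\Phi_{\tau_k}$ by at least $\Delta$. For a step with a reset, (3.1) and the test in Algorithm 2 give

$$\Phi_{\tau_k}(z^+)\le\Phi_{\tau_k}(z+\lambda h)+\frac{m\tau_k}2\le\Phi_{\tau_k}(z)-\frac{1-\beta}2\Delta.$$

Replacing $\tau_k$ by $\tau_{k+1}$ cannot increase $\Phi$. By induction, $f(x_k^\ell)\le\Phi_{\tau_k}(z_k^\ell)\le c$, so every $x_k^\ell$ lies in $\mathcal L$. As $\Phi_{\tau_k}(z_k^\ell)\ge\min_{\mathcal L}f$, summation over all steps yields

$$\sum_k\tau_k\sum_{\ell<\ell_k}\|g_k^\ell\|^2<\infty.\tag{5.1}$$

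Each term of the inner sum exceeds $\sigma_k^2$, so every $\ell_k$ is finite. If $\liminf_k\|g_k^0\|>0$, then $\ell_k\ge1$ for large $k$ because $\sigma_k\to0$, and (5.1) contradicts $\sum_k\tau_k=\infty$. Hence $g_k^0\to0$ along a subsequence, on which we may assume that $x_k^0=x_{k-1}^{\ell_{k-1}}$ converges. Proposition 1 completes the proof. $\square$

The parameter requirements of Theorem 2 can always be met. For instance, take $\tau_k=\tau_0/(k+1)$, $\sigma_k=1/(k+1)$, and a sufficiently large constant $\mu_k$.

## 6. Conclusion

The global convergence theorem of [4] follows from one Armijo estimate, a count of the steps, and a limit of the gradient weights. Its parameter condition cannot hold with vanishing tolerances, and without that condition the original method can cycle. For $C^2$ components, a bounded initial level set, and nonincreasing smoothing parameters satisfying (4.1) and (4.2), one test before the reset secures finite inner loops and a stationary accumulation point.
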